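# HOW MUCH SMOOTHNESS AND CONVEXITY CAN AN AVERAGE OF TWO NORMS INHERIT?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal average of a strictly convex norm and a smooth norm on $\mathbb R^d$ has both properties. We determine how far this can be strengthened to estimates of power type, by any method of averaging. Let $1<p\le2\le q<\infty$ and $1\le r\le2\le s\le\infty$, and suppose that a $q$-convex norm lies below a $p$-smooth norm. We prove that an $r$-smooth and $s$-convex norm can always be inserted between them, up to a constant factor and with bounds depending only on the given exponents and constants, if and only if $p=q=2$ or $p'/r'+q/s\le1$. When $p<q$, retaining both $p$ and $q$ costs, in the worst case, a factor of the same order as the distortion between the two norms.

As an application, we construct for all such $p<q$ a compact operator from a space of type $p$ to a space of cotype $q$ that factors through no space having both properties.

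**Key words.** cotype, factorization, interpolation, mixed norm, proximal average, renorming, type, uniform convexity, uniform smoothness

**AMS subject classifications.** 46B03, 46B07, 46B70, 52A21, 26E60

## 1. Introduction.

Averaging is a classical way to combine the virtues of two norms. Asplund [1] used it for renorming Banach spaces. Bauschke, Lucet, and Trienis [3, Theorem 6.5] showed that the proximal average of a strictly convex norm $\|\cdot\|_0$ and a smooth norm $\|\cdot\|_1$ on $\mathbb R^d$ is strictly convex and smooth. In high dimensions one would also like to know *how* convex and *how* smooth an average can be. Write $|\cdot|_t$ for the $\ell_t$ norm and take, for example,

$$\|x\|_0=d^{-1/2}|x|_{4/3}\quad\text{and}\quad\|x\|_1=|x|_4. \tag{1.1}$$

The first norm is 2-convex and the second is 2-smooth, with constants independent of $d$ (see Section 2 for definitions). Their ratio ranges from $1$ to $\sqrt d$. Nevertheless, the norm $d^{-1/4}|\cdot|_2$ lies between them and has both properties with constant $1$. By Kwapień's factorization theorem [12], the same happens, up to a constant factor, whenever a 2-convex norm lies below a 2-smooth norm.

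What if $\|\cdot\|_0\le\|\cdot\|_1$, where $\|\cdot\|_0$ is $q$-convex, $\|\cdot\|_1$ is $p$-smooth, and $1<p\le2\le q<\infty$? Two positive results are available. First, complex interpolation [5, 6] yields an intermediate norm that is $r$-smooth and $s$-convex whenever

$$\frac{p'}{r'}+\frac qs\le1, \tag{1.2}$$

where primes denote conjugate exponents. These exponents also occur in the lattice factorization theorems of Reisner [16] and of Raynaud and Tradacete [15]. Much is lost here, since for $(r,s)=(p,q)$ the left side of (1.2) equals $2$. Second, Fang, Hu, Bao, and Liu [7] recently answered a question of Pisier by showing that two *equivalent* norms can be replaced by a single one with no loss in either exponent. Together with (1.1), this suggests that a sufficiently good average might retain both $p$ and $q$, however far apart the given norms are.

Our aim is to show that no such average exists. Assume that $p<q$.

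- Condition (1.2) is necessary for bounds that depend only on the given exponents and constants (Theorem 5.4).
- If $\|\cdot\|_0\le\|\cdot\|_1\le D\|\cdot\|_0$, then the worst-case cost of retaining both $p$ and $q$ has exact order $D$ (Theorem 5.5).
- This cost can grow like a power of the dimension. We determine the power within a factor of $2$ (Theorem 6.1).

The lower bounds hold for every intermediate norm, however it is produced, and they persist if smoothness and convexity are weakened to type and cotype. To our knowledge they are new. The upper bounds rest on known ideas and are included to show that the lower bounds are sharp.

Section 2 fixes the terminology, and Section 3 collects the three constructions behind the upper bounds. The example is built in Section 4 from two random partitions of the coordinates. Section 5 contains the main results. In Section 6 we consider the dimension and the factorization of operators. Section 7 presents special cases and two questions. Two auxiliary proofs are deferred to the Appendices.

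## 2. Smoothness and Convexity: Basic Set Up.

Spaces are real unless stated otherwise. The symbols $\varepsilon,\varepsilon_1,\varepsilon_2,\dots$ denote independent uniform random signs. Throughout,

$$1<p\le2\le q<\infty\quad\text{and}\quad1\le r\le2\le s\le\infty,$$

with the usual conventions for infinite exponents.

**DEFINITION 2.1.** *For a norm $N$, let $S_r(N)$ and $K_s(N)$ be the least $S,K\in[1,+\infty]$ such that for all $x$ and $y$,*

$$\big(N(x)^s+N(y/K)^s\big)^{1/s}\le\big(\mathbb E\,N(x+\varepsilon y)^2\big)^{1/2}\le\big(N(x)^r+S^rN(y)^r\big)^{1/r}. \tag{2.1}$$

*We call $N$ $r$-smooth if $S_r(N)<+\infty$, and $s$-convex if $K_s(N)<+\infty$.*

These are the usual notions of uniform smoothness and uniform convexity of power type; see [2]. Every norm has $S_1=K_\infty=1$, and Euclidean norms have $S_2=K_2=1$. The constant $S_r$ is nondecreasing in $r$, the constant $K_s$ is nonincreasing in $s$, and neither increases on passing to a subspace.

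**PROPOSITION 2.2.** *Let $1<t<\infty$ and let $N$ be the $\ell_t$-sum of finitely many norms $N_i$.*

(i) *If $r\le t$, then $S_r(N)\le\max\{1,\sqrt{t-1}\}\max_iS_r(N_i)$.*

(ii) *If $t\le s$, then $K_s(N)\le\max\{1,1/\sqrt{t-1}\}\max_iK_s(N_i)$.*

*The same holds for $L_t$-spaces with values in a finite-dimensional normed space.*

*Proof.* This is standard; see Appendix A. $\square$

The *type constant* $\operatorname{tp}_r(N)$ and the *cotype constant* $\operatorname{ct}_s(N)$ are the least constants such that for all finite families $(x_i)$,

$$\frac1{\operatorname{ct}_s(N)}\Big(\sum_iN(x_i)^s\Big)^{1/s}\le\Big(\mathbb E\,N\Big(\sum_i\varepsilon_ix_i\Big)^2\Big)^{1/2}\le\operatorname{tp}_r(N)\Big(\sum_iN(x_i)^r\Big)^{1/r}.$$

By Proposition 2.2, inequality (2.1) holds in $L_2(N)$ with the same constants. Adding one summand at a time, we obtain

$$\operatorname{tp}_r(N)\le S_r(N)\quad\text{and}\quad\operatorname{ct}_s(N)\le K_s(N). \tag{2.2}$$

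**DEFINITION 2.3 (cost of inheritance).** *Two norms on $\mathbb R^d$ form a $(p,q,\kappa)$-pair if*

$$\|\cdot\|_0\le\|\cdot\|_1,\qquad K_q(\|\cdot\|_0)\le\kappa,\qquad S_p(\|\cdot\|_1)\le\kappa.$$

*The pair has distortion at most $D$ if $\|\cdot\|_1\le D\|\cdot\|_0$. Its cost is*

$$\Gamma_{r,s}:=\inf\big\{M\,S_r(N)\,K_s(N)\ \big|\ M\ge1,\ N\text{ is a norm},\ \|\cdot\|_0\le N\le M\|\cdot\|_1\big\}.$$

*We say that $(r,s)$ is inheritable from $(p,q)$ if, for every $\kappa$, the cost $\Gamma_{r,s}$ is bounded over all $(p,q,\kappa)$-pairs in all dimensions.*

A norm lying between the given ones corresponds to $M=1$. Allowing $M>1$ makes the lower bounds stronger.

## 3. Smoothness and Convexity: Three Constructions.

We begin with a well-known consequence of complex interpolation; compare [6].

**PROPOSITION 3.1 (interpolation).** *Given norms $N_0,N_1$ on $\mathbb R^d$ and $\theta\in[0,1]$, there is a norm $N_\theta=[N_0,N_1]_\theta$ with the following properties.*

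(i) *If $A,B$ are norms and $A\le N_i\le M_iB$ for $i=0,1$, then $A\le N_\theta\le M_0^{1-\theta}M_1^\theta B$.*

(ii) *If $1\le r_i\le2\le s_i\le\infty$, $\frac1r=\frac{1-\theta}{r_0}+\frac\theta{r_1}$, and $\frac1s=\frac{1-\theta}{s_0}+\frac\theta{s_1}$, then*

$$S_r(N_\theta)\le S_{r_0}(N_0)^{1-\theta}S_{r_1}(N_1)^\theta,\qquad K_s(N_\theta)\le K_{s_0}(N_0)^{1-\theta}K_{s_1}(N_1)^\theta.$$

*Proof.* We may assume that $\theta\in\,]0,1[$. Extend $N_j$ to $\mathbb C^d$ by

$$\tilde N_j(z)^2:=\frac1\pi\int_0^{2\pi}N_j\big(\operatorname{Re}(e^{it}z)\big)^2\,dt.$$

This extension preserves inequalities between norms and, by Proposition 2.2, the constants in (2.1). Let $N_\theta$ be the restriction to $\mathbb R^d$ of the complex interpolation norm of $\tilde N_0$ and $\tilde N_1$.

Complex interpolation is exact of exponent $\theta$, which gives (i). It also commutes isometrically with finite weighted $\ell_t$-sums, the weights being averaged geometrically and the numbers $1/t$ arithmetically; see [5] and [4, Chapters 4 and 5]. Each half of (2.1) says that the map $(x,y)\mapsto(x+y,x-y)$, or its inverse, is a contraction between two such sums. Hence (ii) follows from exactness. $\square$

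**FACT 3.2 (Kwapień; Tomczak-Jaegermann).** *There is an absolute constant $C\ge1$ such that every $(p,q,\kappa)$-pair on $\mathbb R^d$ admits a Euclidean norm $H$ with*

$$\|\cdot\|_0\le H\le C\kappa^2d^{1/p-1/q}\|\cdot\|_1.$$

*Proof.* Kwapień's theorem (see [12] and [14, Chapter 3]) provides $H$, the factor on the right being the Gaussian type 2 constant of $\|\cdot\|_1$ times the Gaussian cotype 2 constant of $\|\cdot\|_0$. By [17], these constants can be computed, up to an absolute factor, on families of $d$ vectors. On such families they are bounded by their counterparts for random signs. By (2.2) and Hölder's inequality, the latter are at most $\kappa d^{1/p-1/2}$ and $\kappa d^{1/2-1/q}$. $\square$

The third construction is a quantitative form of the simultaneous renorming theorem of [7]. We supply a proof because we need the dependence on $D$.

**PROPOSITION 3.3.** *Every $(p,q,\kappa)$-pair of distortion at most $D$ admits a norm $Z$ with*

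$$\|\cdot\|_1\le Z\le3\|\cdot\|_1,\qquad S_p(Z)\le112\,\kappa,\qquad K_q(Z)\le504\,\kappa D.$$

*Proof.* See Appendix B. $\square$

## 4. Rows and Columns.

Let $\mathcal I$ be a partition of $\{1,\dots,d\}$ into sets of size $n$, called *rows*. Let $\mathcal J$ be a partition of the same set into sets of size $m$, called *columns*. Denote by $I_z$ and $J_z$ the row and the column containing the point $z$. For $x\in\mathbb R^d$, let $x_I$ be the restriction of $x$ to $I$, and set

$$|x|_{\mathcal I;t,u}:=\Big(\sum_{I\in\mathcal I}|x_I|_u^t\Big)^{1/t}.$$

The norm $|\cdot|_{\mathcal J;t,u}$ is defined in the same way. In a rectangular array, $i$ rows and $j$ columns have $ij$ points in common. We need them to have far fewer.

**LEMMA 4.1.** *Let $n,m,k\ge1$ and $T\ge3$ be integers, and let $d\ge2$ be a multiple of $nm$ with $knm\le d^{1-3/T}$. Then $\mathcal I$ and $\mathcal J$ can be chosen so that*

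$$\text{any $i$ rows and $j$ columns with $\min\{i,j\}\le k$ have at most $T(i+j)$ points in common.} \tag{4.1}$$

*Proof.* Fix both partitions and apply a uniformly random permutation of $\{1,\dots,d\}$ to the second one. Consider $i\ge1$ rows and $j\ge1$ columns with $\min\{i,j\}\le k$, and set $t:=T(i+j)$. The union of the columns contains a given set of $t$ points with probability at most $(jm/d)^t$. Since $ij/(i+j)\le k$, the probability of at least $t$ common points is at most

$$\binom{in}t\Big(\frac{jm}d\Big)^t\le\Big(\frac{3\,ij\,nm}{td}\Big)^t\le\Big(\frac{knm}d\Big)^t\le d^{-3(i+j)}.$$

There are at most $d^{i+j}$ choices of the rows and columns, and $\sum_{i,j\ge1}d^{-2(i+j)}<1$. $\square$

The next proof treats large and small weights separately, in the spirit of the Kahn–Szemerédi argument for random regular graphs [8]. For the large weights it uses the orientation argument of Hakimi [9].

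**LEMMA 4.2.** *Suppose that (4.1) holds. Let $\mu,\nu>0$ satisfy $\mu+\nu<1$, and let $u$ and $v$ be probability vectors on $\mathcal I$ and $\mathcal J$. Then*

$$\sum_{z=1}^du(I_z)^{1-\mu}v(J_z)^{1-\nu}\le2T(m^\mu+n^\nu)+\frac{3T}k\Big(\frac dn\Big)^\mu\Big(\frac dm\Big)^\nu. \tag{4.2}$$

*Proof.* Select $k$ rows with the largest values of $u$ and $k$ columns with the largest values of $v$ (all of them, if there are fewer than $k$). Let $E$ be the set of points lying in a selected row or a selected column.

*Step 1: Points in $E$.* Suppose that a set of points lies in the selected rows and meets $i$ rows and $j$ columns. By (4.1), it has at most $T(i+j)$ elements. Apply Hall's marriage theorem with $T$ copies of each row and column. It assigns every point of the selected rows to its own row or its own column, in such a way that no row or column receives more than $T$ points. The remaining points of $E$ lie in the selected columns and are treated likewise.

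Thus $E=E_1\cup E_2$, where each row contains at most $2T$ points of $E_1$ and each column contains at most $2T$ points of $E_2$. Since $(1-\nu)/\mu>1$, Hölder's inequality gives

$$\sum_{z\in E_1}u(I_z)^{1-\mu}v(J_z)^{1-\nu}\le\Big(\sum_{z\in E_1}u(I_z)\Big)^{1-\mu}\Big(\sum_{z=1}^dv(J_z)^{(1-\nu)/\mu}\Big)^\mu\le2Tm^\mu.$$

By symmetry, $E_2$ contributes at most $2Tn^\nu$.

*Step 2: Points outside $E$.* Their contribution equals

$$\int_0^\infty\!\!\int_0^\infty\#\big\{z\notin E\ \big|\ u(I_z)^{1-\mu}>\sigma,\ v(J_z)^{1-\nu}>\tau\big\}\,d\sigma\,d\tau.$$

Let $i=i(\sigma)$ be the number of rows with $u(I)^{1-\mu}>\sigma$, and let $j=j(\tau)$ be the number of columns with $v(J)^{1-\nu}>\tau$. If the integrand is nonzero, then $i>k$ and $j>k$. Split the $i$ rows into at most $2i/k$ groups of at most $k$ rows, and apply (4.1) to each group. This bounds the integrand by $T(i+2ij/k)\le3Tij/k$. Hence the integral is at most

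$$\frac{3T}k\sum_{I\in\mathcal I}u(I)^{1-\mu}\sum_{J\in\mathcal J}v(J)^{1-\nu}\le\frac{3T}k\Big(\frac dn\Big)^\mu\Big(\frac dm\Big)^\nu.\qquad\square$$

We now introduce two auxiliary exponents $a$ and $b$, and we assume that

$$1<b<p\le2\le q<a<\infty\quad\text{and}\quad p<q. \tag{4.3}$$

Set

$$\gamma_0:=\frac1{1/b-1/p}+\frac1{1/p-1/q}+\frac1{1/q-1/a}.$$

Given $L\ge8$, we choose the sizes

$$m:=\big\lceil L^{1/(1/b-1/p)}\big\rceil\quad\text{and}\quad n:=\big\lceil L^{1/(1/q-1/a)}\big\rceil. \tag{4.4}$$

**PROPOSITION 4.3.** *Assume (4.3) and let $\gamma>\gamma_0$. There is $C_0\ge4$, depending only on $a,b,p,q,\gamma$, with the following property. For every $L\ge8$, there are $d\le8L^\gamma$ and partitions with the sizes (4.4) such that*

$$|\cdot|_{\mathcal J;q,b}\le C_0L\,|\cdot|_{\mathcal I;p,a}. \tag{4.5}$$

*Proof.* Set $\ell:=1/b-1/a\in\,]0,1[$, $\Lambda:=L^{1/\ell}\ge8$, and

$$\mu:=\frac{1/b-1/p}\ell,\qquad\rho:=\frac{1/p-1/q}\ell,\qquad\nu:=\frac{1/q-1/a}\ell.$$

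These three numbers are positive and add up to $1$. Moreover, $m=\lceil\Lambda^{1/\mu}\rceil$ and $n=\lceil\Lambda^{1/\nu}\rceil$.

Since $\gamma>\gamma_0$, the number $g:=\ell\gamma-1/\mu-1/\nu$ satisfies $g\rho>1$. Fix an integer $T\ge3$ with $3\ell\gamma/T\le g\rho-1$, and set

$$w:=\lceil\Lambda^g\rceil,\qquad d:=nmw,\qquad k:=\lfloor wd^{-3/T}\rfloor.$$

Then $d\le8\Lambda^{\ell\gamma}=8L^\gamma$, and so $d^{3/T}\le8\Lambda^{g\rho-1}$. It follows that $wd^{-3/T}\ge\Lambda/8\ge1$. Thus $k\ge1$ and $k\ge\frac12wd^{-3/T}$. Since $knm\le d^{1-3/T}$, we may take the partitions from Lemma 4.1. The right side of (4.2) is then at most

$$8T\Lambda+6Td^{3/T}w^{-\rho}m^\mu n^\nu\le8T\Lambda+6T\cdot8\Lambda^{-1}\cdot4\Lambda^2=200\,T\Lambda. \tag{4.6}$$

Now let $|x|_{\mathcal I;p,a}=1$ and $|y|_{\mathcal J;q',b'}=1$. Then $u(I):=|x_I|_a^p$ and $v(J):=|y_J|_{b'}^{q'}$ are probability vectors. We can write

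$$|x_z|=\tilde x_z\,u(I_z)^{1/p-1/a}\quad\text{and}\quad|y_z|=\tilde y_z\,v(J_z)^{1/q'-1/b'},$$

where $|\tilde x|_a=|\tilde y|_{b'}=1$. The two exponents are $\ell(1-\mu)$ and $\ell(1-\nu)$. Since $1/a+1/b'+\ell=1$, Hölder's inequality, Lemma 4.2, and (4.6) yield

$$|\langle x,y\rangle|\le\Big(\sum_zu(I_z)^{1-\mu}v(J_z)^{1-\nu}\Big)^\ell\le(200\,T\Lambda)^\ell\le200\,TL.$$

Taking the supremum over $y$ gives (4.5) with $C_0:=200\,T$. $\square$

**REMARK 4.4.** Whatever the partitions, the ratio of the two mixed norms in (4.5) at $(1,\dots,1)$ is

$$m^{1/b-1/p}\,n^{1/q-1/a}\,(nm/d)^{1/p-1/q}.$$

This is at least $L^2$ for a rectangular array, where $d=nm$. It is also at least $L^2$ whenever $p=q$. The improvement from $L^2$ to $L$ is the source of all our lower bounds, and this is where $p<q$ is needed.

## 5. Inheritance.

Assuming (4.3), we describe the exponents $r$ and $s$ by the coordinates

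$$\alpha:=\frac{1/b-1/r}{1/b-1/p}\quad\text{and}\quad\beta:=\frac{1/s-1/a}{1/q-1/a}. \tag{5.1}$$

The choices $(r,s)=(b,q)$, $(p,a)$, and $(p,q)$ correspond to $(\alpha,\beta)=(0,1)$, $(1,0)$, and $(1,1)$.

The next lemma compares two estimates for the coordinate vectors. Cotype along the rows makes them short, whereas type along the columns makes them long.

**LEMMA 5.1.** *Assume (4.3), let the partitions have the sizes (4.4), and let $N$ be a norm with $|\cdot|_{\mathcal J;q,b}\le N\le M|\cdot|_{\mathcal I;p,a}$. Then*

$$M\operatorname{tp}_r(N)\operatorname{ct}_s(N)\ge m^{1/b-1/r}n^{1/s-1/a}\ge\tfrac14L^{\alpha+\beta}.$$

*Proof.* Let $e_1,\dots,e_d$ be the coordinate vectors. For a nonempty set $A\subseteq\{1,\dots,d\}$, let $Q(A)$ be the quadratic mean of the numbers $N(e_z)$ with $z\in A$.

If $I$ is a row, then $N(\sum_{z\in I}\varepsilon_ze_z)\le Mn^{1/a}$ for all signs. Since $s\ge2$,

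$$Q(I)\le\Big(\frac1n\sum_{z\in I}N(e_z)^s\Big)^{1/s}\le M\operatorname{ct}_s(N)\,n^{1/a-1/s}.$$

If $J$ is a column, then $N(\sum_{z\in J}\varepsilon_ze_z)\ge m^{1/b}$ for all signs. Since $r\le2$,

$$Q(J)\ge\Big(\frac1m\sum_{z\in J}N(e_z)^r\Big)^{1/r}\ge\frac{m^{1/b-1/r}}{\operatorname{tp}_r(N)}.$$

The rows partition $\{1,\dots,d\}$, and so do the columns. Hence both bounds hold for $Q(\{1,\dots,d\})$, which proves the first inequality. The second follows from (4.4), because rounding changes each factor by a factor of at most $2$. $\square$

**THEOREM 5.2 (lower bound).** *Assume (4.3), let $\gamma>\gamma_0$, and set $\kappa_0:=\max\{\sqrt{a-1},1/\sqrt{b-1}\}$. There is $c>0$, depending only on $a,b,p,q,\gamma$, such that for every $D\ge1$ there are $d\le D^\gamma$ and two norms on $\mathbb R^d$ with the following properties.*

(i) $\|\cdot\|_0\le\|\cdot\|_1\le D\|\cdot\|_0$.

(ii) *Each of $S_b(\|\cdot\|_0)$, $K_q(\|\cdot\|_0)$, $S_p(\|\cdot\|_1)$, and $K_a(\|\cdot\|_1)$ is at most $\kappa_0$.*

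(iii) *For all $1\le r\le2\le s\le\infty$ and every norm $N$ with $\|\cdot\|_0\le N\le M\|\cdot\|_1$,*

$$M\operatorname{tp}_r(N)\operatorname{ct}_s(N)\ge cD^{\alpha+\beta-1}.$$

*In particular, this pair satisfies $\Gamma_{r,s}\ge cD^{\alpha+\beta-1}$ and $\Gamma_{p,q}\ge cD$.*

*Proof.* Note that $\alpha+\beta$ is bounded in terms of $a,b,p,q$. If $D<16C_0$, it therefore suffices to take $d=1$, two equal norms, and $c$ small.

Otherwise, set $L:=D/(2C_0)\ge8$ and take the partitions from Proposition 4.3. Then $d\le8L^\gamma\le D^\gamma$. Define

$$\|x\|_1:=|x|_{\mathcal I;p,a}\quad\text{and}\quad\|x\|_0:=\frac1D\Big(|x|_{\mathcal J;q,b}^2+|x|_{\mathcal I;p,q}^2\Big)^{1/2}. \tag{5.2}$$

(i): Comparing $\ell_q$ with $\ell_a$ on each row, we see that

$$\|x\|_1\le|x|_{\mathcal I;p,q}\le n^{1/q-1/a}\|x\|_1\le2L\|x\|_1.$$

Together with (4.5), this gives $\|x\|_1\le D\|x\|_0\le(C_0+2)L\|x\|_1\le D\|x\|_1$.

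(ii): Apply Proposition 2.2 first to the inner sums and then to the outer sums. The result is

$$S_b(\|\cdot\|_0)\le\sqrt{q-1},\quad K_q(\|\cdot\|_0)\le\frac1{\sqrt{b-1}},\quad S_p(\|\cdot\|_1)\le\sqrt{a-1},\quad K_a(\|\cdot\|_1)\le\frac1{\sqrt{p-1}}.$$

(iii): The norm $DN$ satisfies the hypothesis of Lemma 5.1 with $DM$ in place of $M$. Therefore

$$M\operatorname{tp}_r(N)\operatorname{ct}_s(N)\ge\frac{L^{\alpha+\beta}}{4D}=\frac{D^{\alpha+\beta-1}}{4(2C_0)^{\alpha+\beta}}.$$

The last assertion follows from (2.2). $\square$

**COROLLARY 5.3 (proximal average).** *Take the norms of Theorem 5.2, let $\lambda\in[0,1]$, and let $\|\cdot\|_\lambda$ be the norm associated with the proximal average of $\frac12\|\cdot\|_0^2$ and $\frac12\|\cdot\|_1^2$, formed with respect to any inner product. Then*

$$S_p(\|\cdot\|_\lambda)\,K_q(\|\cdot\|_\lambda)\ge cD.$$

*The same bound holds for every other average that lies between the two norms.*

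*Proof.* We have $\|\cdot\|_0\le\|\cdot\|_\lambda\le\|\cdot\|_1$ by [3, Remark 4.15]. Apply Theorem 5.2 with $M=1$. $\square$

We can now describe all inheritable exponents.

**THEOREM 5.4 (inheritance).** *Let $1<p\le2\le q<\infty$ and $1\le r\le2\le s\le\infty$. Then $(r,s)$ is inheritable from $(p,q)$ if and only if*

$$p=q=2\qquad\text{or}\qquad\frac{p'}{r'}+\frac qs\le1.$$

*Proof.* If $p=q=2$, use Fact 3.2.

Next, suppose that (1.2) holds. Set $\theta:=p'/r'$ and $N:=[\|\cdot\|_0,\|\cdot\|_1]_\theta$. Apply Proposition 3.1 with $(r_0,s_0)=(1,q)$ and $(r_1,s_1)=(p,\infty)$. Since $(1-\theta)/q\ge1/s$, we obtain $S_r(N)\le\kappa^\theta$ and $K_s(N)\le\kappa^{1-\theta}$. As $N$ lies between the given norms, $\Gamma_{r,s}\le\kappa$.

Finally, suppose that $p<q$ and that (1.2) fails. As $b\downarrow1$ and $a\uparrow\infty$, we have $\alpha\to p'/r'$ and $\beta\to q/s$. Fix $a$ and $b$ with $\alpha+\beta>1$, and let $D\to\infty$ in Theorem 5.2. This produces $(p,q,\kappa_0)$-pairs of unbounded cost. $\square$

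For $r$ and $s$ between the exponents of the two norms, the power of $D$ in Theorem 5.2 is optimal whenever it is positive.

**THEOREM 5.5 (exact order).** *Assume (4.3), and let $\kappa\ge\kappa_0$, $b\le r\le p$, and $q\le s\le a$. Let $G(D)$ be the supremum of $\Gamma_{r,s}$ over all $(p,q,\kappa)$-pairs, in all dimensions, that have distortion at most $D$ and satisfy*

$$S_b(\|\cdot\|_0)\le\kappa\quad\text{and}\quad K_a(\|\cdot\|_1)\le\kappa. \tag{5.3}$$

*Then there are $c,C>0$, depending only on $a,b,p,q,\kappa$, such that*

$$(\forall D\ge1)\qquad cD^{\max\{0,\alpha+\beta-1\}}\le G(D)\le CD^{\max\{0,\alpha+\beta-1\}}.$$

*For $(r,s)=(p,q)$ the order is $D$, with or without (5.3).*

*Proof.* The lower bound follows from Theorem 5.2 and $\Gamma_{r,s}\ge1$. For the upper bound, note that $\alpha,\beta\in[0,1]$ and that Proposition 3.1(ii) acts on the coordinates (5.1) by convex combinations. Set $\tau:=\alpha+\beta-1$, and let $Z$ be the norm from Proposition 3.3.

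*Case 1: $\tau\le0$.* The norm $[\|\cdot\|_0,\|\cdot\|_1]_\alpha$ has constants at most $\kappa$ for the exponents with coordinates $(\alpha,1-\alpha)$. Since $\beta\le1-\alpha$, we get $\Gamma_{r,s}\le\kappa^2$.

*Case 2: $\tau=1$.* Then $(r,s)=(p,q)$, and $Z$ gives the bound without using (5.3).

*Case 3: $0<\tau<1$.* Set $\theta:=(1-\beta)/(1-\tau)\in[0,1]$ and $N:=\big[[\|\cdot\|_0,\|\cdot\|_1]_\theta,Z\big]_\tau$. Since

$$(1-\tau)(\theta,1-\theta)+\tau(1,1)=(\alpha,\beta),$$

Proposition 3.1 yields $\|\cdot\|_0\le N\le3\|\cdot\|_1$, $S_r(N)\le112\kappa$, and $K_s(N)\le504\kappa D^\tau$. $\square$

## 6. Dimension and Factorization.

Let us now fix the dimension instead of the distortion. For $p<q$, set

$$\Delta:=\frac1p-\frac1q,\qquad\sigma_-:=\frac\Delta{1+(p'+q)\Delta},\qquad\sigma_+:=\frac{2\Delta}{p'+q-2}.$$

**THEOREM 6.1 (dimension).** *Let $1<p\le2\le q<\infty$ with $p<q$.*

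(i) *For every $\sigma\in\,]0,\sigma_-[$ there are $\kappa$ and $c>0$ such that every $\mathbb R^d$ carries a $(p,q,\kappa)$-pair with $\Gamma_{p,q}\ge cd^\sigma$.*

(ii) *Every $(p,q,\kappa)$-pair on $\mathbb R^d$ satisfies $\Gamma_{p,q}\le C\kappa^2d^{\sigma_+}$, where $C$ is absolute.*

(iii) *We have $\sigma_+<2\sigma_-$, and $\sigma_+/\sigma_-\to1$ as $(p,q)\to(2,2)$.*

*Proof.* (i): As $b\downarrow1$ and $a\uparrow\infty$, the number $\gamma_0$ tends to $p'+1/\Delta+q=1/\sigma_-$. Choose $a$ and $b$ with $\gamma_0<\gamma:=1/\sigma$, and apply Theorem 5.2 with $D:=d^\sigma$. The resulting dimension is at most $d$. If it is smaller, form the $\ell_2$-sum of each norm with a Euclidean norm on the missing coordinates. This preserves the constants and does not decrease the cost.

(ii): Since $p<q$, we have $p'+q>4$. Take $H$ from Fact 3.2, and set

$$\theta:=\frac{q-2}{p'+q-4},\qquad\tau:=\frac2{p'+q-2},\qquad N:=\big[[\|\cdot\|_0,\|\cdot\|_1]_\theta,H\big]_\tau.$$

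Then

$$(1-\tau)\frac\theta{p'}+\frac\tau2=\frac1{p'}\quad\text{and}\quad(1-\tau)\frac{1-\theta}q+\frac\tau2=\frac1q.$$

Apply Proposition 3.1 with the exponents $(1,q)$, $(p,\infty)$, and $(2,2)$ for the three norms. It gives $S_p(N)K_q(N)\le\kappa^{1-\tau}$ and $\|\cdot\|_0\le N\le(C\kappa^2d^\Delta)^\tau\|\cdot\|_1$. Finally, $\tau\Delta=\sigma_+$.

(iii): Set $\Sigma:=p'+q$. Then $\sigma_+/\sigma_-=2(1+\Sigma\Delta)/(\Sigma-2)$ and $\Delta=1-1/p'-1/q\le1-4/\Sigma$. Both claims follow. $\square$

Kwapień's theorem states that every operator from a space of type 2 to a space of cotype 2 factors through a Hilbert space, and thus through a space with both properties. Our example rules out the corresponding statement for $p<q$.

**THEOREM 6.2 (factorization).** *Assume (4.3). There is a positive compact operator*

$$U\colon\ell_p(\ell_a)\to\ell_q(\ell_b)$$

*such that if $U$ factors through a Banach space of type $r$ and cotype $s$, then $\alpha+\beta\le1$. In particular, $U$ factors through no space of type $p$ and cotype $q$, although its domain is $p$-smooth and its target is $q$-convex.*

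*Proof.* For $j\ge3$, let $d_j,\mathcal I_j,\mathcal J_j$ be given by Proposition 4.3 with $L=2^j$ and a fixed $\gamma>\gamma_0$. Realize the spaces $(\mathbb R^{d_j},|\cdot|_{\mathcal I_j;p,a})$ as coordinate subspaces of $\ell_p(\ell_a)$, using disjoint sets of outer indices. Do the same with $(\mathbb R^{d_j},|\cdot|_{\mathcal J_j;q,b})$ in $\ell_q(\ell_b)$.

Let $U$ act as $(j2^j)^{-1}$ times the identity of $\mathbb R^{d_j}$ between the $j$th subspaces, and as zero on all other coordinates. The $j$th block has finite rank and norm at most $C_0/j$. Since $p\le q$, the operator $U$ is bounded and compact. It is clearly positive.

Suppose that $U=WV$, where $V$ maps into a space $Y$ of type $r$ and cotype $s$. On the $j$th block, $N(x):=j2^j\|W\|\,\|Vx\|_Y$ is a norm satisfying the hypothesis of Lemma 5.1 with $M=j2^j\|V\|\|W\|$. Hence

$$j\,\|V\|\|W\|\operatorname{tp}_r(Y)\operatorname{ct}_s(Y)\ge\tfrac14\,2^{j(\alpha+\beta-1)}$$

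for every $j\ge3$, which forces $\alpha+\beta\le1$. The claims about the domain and the target follow from Proposition 2.2 and the density of finitely supported vectors. $\square$

## 7. Examples and Questions.

The first example shows how abruptly the answer changes at $p=q=2$.

**EXAMPLE 7.1.** *Let $p=2$, and insist on retaining $r=2$. If $q=2$, then $s=2$ is inheritable. If $q>2$, however slightly, then Theorem 5.4 leaves only $s=\infty$. No convexity of power type can be guaranteed.*

**EXAMPLE 7.2.** *Let $(b,p,q,a)=(\frac43,2,4,8)$, so that $\gamma_0=16$ and $\kappa_0=\sqrt7$. Theorem 5.2 provides, in dimension at most $D^{17}$, a 4-convex norm below a 2-smooth norm, with constants at most $\sqrt7$ and distortion at most $D$. Every norm $N$ between them satisfies $S_2(N)K_4(N)\ge cD$. The exponents in Theorem 6.1 are $\sigma_-=\frac1{10}$ and $\sigma_+=\frac18$.*

We leave two questions open. What is the exact exponent of the dimension in Theorem 6.1? And which exponents are inheritable when the smooth norm lies below the convex one, rather than above it?

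## Appendix A. Proof of Proposition 2.2.

In any normed space, write $m_t(x,y):=(\mathbb E\|x+\varepsilon y\|^t)^{1/t}$. The two-point hypercontractive inequality, which holds in every normed space (see [13, Section 1.e]), states that

$$m_u\Big(x,\sqrt{\tfrac{t-1}{u-1}}\,y\Big)\le m_t(x,y)\qquad\text{for }1<t\le u<\infty. \tag{A.1}$$

Let $x=(x_i)$ and $y=(y_i)$ belong to the $\ell_t$-sum. Set $c_-:=\min\{1,\sqrt{t-1}\}$ and $c_+:=\max\{1,\sqrt{t-1}\}$. We claim that

$$\Big(\sum_im_2(x_i,c_-y_i)^t\Big)^{1/t}\le m_2(x,y)\le\Big(\sum_im_2(x_i,c_+y_i)^t\Big)^{1/t}. \tag{A.2}$$

The left inequality for $t\ge2$ and the right inequality for $t\le2$ are Minkowski's inequality. For the other two, compare $m_2(x,y)$ with $m_t(x,y)=(\sum_im_t(x_i,y_i)^t)^{1/t}$ and use (A.1).

Now apply (2.1) to each term of (A.2). Minkowski's inequality in $\ell_{t/r}$ gives (i). Its reverse form in $\ell_{t/s}$ gives (ii), the case $s=\infty$ being trivial. The argument is unchanged if sums are replaced by integrals.

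## Appendix B. Proof of Proposition 3.3.

We first record how the usual moduli control the constants in (2.1); compare [2].

**LEMMA B.1.** *Let $N$ be a norm and let $A\ge1$.*

(i) *If $\mathbb E\,N(x+\varepsilon y)\le1+(AN(y))^p$ whenever $N(x)=1$, then $S_p(N)\le4A$.*

(ii) *If $N(x)\le1-(N(y)/A)^q$ whenever $N(x\pm y)\le1$, then $K_q(N)\le3A$.*

*Proof.* Set $t:=N(y)$, $\mu:=\mathbb E\,N(x+\varepsilon y)$, and $\sigma:=\frac12|N(x+y)-N(x-y)|$. Then $\mathbb E\,N(x+\varepsilon y)^2=\mu^2+\sigma^2$ and $\sigma\le t\le\mu$.

(i): We may assume that $N(x)=1$. If $At\le1$, then $\mu^2+\sigma^2\le1+4(At)^p\le(1+(4At)^p)^{2/p}$. If $At\ge1$, then $N(x\pm y)\le1+t\le2At$.

(ii): Normalize so that $\mu^2+\sigma^2=1$. It suffices to prove that $N(x)\le1-(t/(3A))^q$. If $\sigma\ge t/2$, then $N(x)\le\mu\le1-t^2/8\le1-(t/3)^q$.

Otherwise, assume without loss of generality that $N(x+y)=\mu+\sigma$, and set $z:=\sigma(x+y)/(\mu+\sigma)$. Then $N(z)=\sigma$, and both vectors $(x-z)\pm(y-z)$ have norm $\mu-\sigma\in\,]0,1]$. Moreover, $N(y-z)\ge t/2$. The rescaled hypothesis gives $N(x-z)\le\mu-\sigma-(t/(2A))^q$. Hence $N(x)\le1-(t/(2A))^q$. $\square$

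The construction takes the largest sufficiently convex function below a smooth one, and proves that it is smooth by averaging its translates. Envelopes are used in a similar way by Kirchheim and Kristensen [10] and by Kryštof [11].

Write $\|\cdot\|:=\|\cdot\|_1$ and $\delta_hg(x):=\mathbb E\,g(x+\varepsilon h)-g(x)$. Set

$$w(x):=\|x\|^p,\qquad\psi(h):=(\kappa\|h\|)^p,\qquad\varphi(h):=\tfrac12\Big(\frac{\|h\|}{4\kappa D}\Big)^q.$$

By (2.1), we have $\delta_hw\le\psi(h)$ everywhere.

Let $\omega(t):=(t/4)^q$ on $[0,2]$, continued along its tangent for $t\ge2$, and set $u:=\omega(\|\cdot\|_0)-1$. The slope of $\omega$ is at most $1$. Thus $u$ is convex and $-1\le u\le w$. By (2.1),

$$\delta_hu(x)\ge2\varphi(h)\qquad\text{if }\|x\|\le1\text{ and }\|h\|\le1. \tag{B.1}$$

*Step 1: The envelope.* Let $\mathcal C$ be the set of convex functions $g\colon\mathbb R^d\to\mathbb R$ such that $g\le w$ and

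$$\delta_hg(x)\ge(1-w(x))\varphi(h)\qquad\text{for all $x$ and all $h$ with }\|h\|\le1. \tag{B.2}$$

Where $w(x)\ge1$, condition (B.2) follows from convexity. Hence $u\in\mathcal C$ by (B.1). The function $f:=\sup\mathcal C$ is even, belongs to $\mathcal C$, and satisfies $-1\le f\le w$.

Fix $y\in\mathbb R^d$, set $\tau:=\psi(y)$, and define

$$g:=\frac{\mathbb E\,f(\cdot+\varepsilon y)-\tau+\tau u}{1+\tau}.$$

Then $g$ is convex and $g\le w$. If $w(x)\le1$ and $\|h\|\le1$, then (B.2) at the points $x\pm y$ and (B.1) give

$$\delta_hg(x)\ge\frac{(1-w(x)-\tau)+2\tau}{1+\tau}\,\varphi(h)\ge(1-w(x))\varphi(h).$$

Thus $g\in\mathcal C$, and so $g\le f$. Rearranging, we obtain

$$\delta_yf\le(1+f-u)\,\psi(y)\le(2+w)\,\psi(y). \tag{B.3}$$

*Step 2: The norm.* Set $F:=f-f(0)+4w$. This function is even and convex, $F(0)=0$, and $4w\le F\le1+5w$. Let $N$ be the norm with unit ball $B:=\{F\le1\}$.

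On $B$ we have $w\le\frac14$ and $\|\cdot\|\le\frac12$. By convexity, $F(x)\le6\|x\|$ for $\|x\|\le1$. Hence

$$2\|\cdot\|\le N\le6\|\cdot\|.$$

Since $0\le F\le21$ on $\{\|\cdot\|\le2\}$, the function $F$ is 21-Lipschitz on $\{\|\cdot\|\le1\}$.

*Step 3: Convexity.* Let $N(x\pm y)\le1$. Then $x,y\in B$, and (B.2) gives $F(x)\le1-\frac12\varphi(y)$. Write $x=N(x)\hat x$ with $N(\hat x)=1$. Since $F(\hat x)=1$,

$$\tfrac12\varphi(y)\le21\|\hat x-x\|\le\tfrac{21}2\big(1-N(x)\big).$$

Therefore

$$1-N(x)\ge\frac1{42}\Big(\frac{N(y)}{24\kappa D}\Big)^q\ge\Big(\frac{N(y)}{168\kappa D}\Big)^q.$$

Lemma B.1(ii) yields $K_q(N)\le504\kappa D$.

*Step 4: Smoothness.* Let $N(x)=1$ and $\xi\in\partial F(x)$. Then $\langle\xi,x\rangle\ge1$, and $\xi$ attains its maximum over $B$ at $x$. By (B.3), we have $\delta_zF(x)\le7\psi(z)$ for all $z$. If $\langle\xi,z\rangle=0$, then $F(x-z)\ge1$ and hence

$$N(x+z)\le\max\{1,F(x+z)\}\le1+14\psi(z). \tag{B.4}$$

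Now let $N(y)\le\frac12$, and write $y=tx+z$ with $\langle\xi,z\rangle=0$. Then $|t|\le N(y)$ and

$$\Big\|\frac z{1\pm t}\Big\|\le2\|z\|\le N(z)\le2N(y).$$

By (B.4),

$$N(x\pm y)=(1\pm t)\,N\Big(x\pm\frac z{1\pm t}\Big)\le(1\pm t)\big(1+14(2\kappa N(y))^p\big).$$

Averaging gives $\mathbb E\,N(x+\varepsilon y)\le1+(28\kappa N(y))^p$. For $N(y)\ge\frac12$, the same bound follows from the triangle inequality. Lemma B.1(i) yields $S_p(N)\le112\kappa$. Thus $Z:=N/2$ has all the required properties.

## REFERENCES

[1] E. ASPLUND, *Averaged norms*, Israel J. Math., 5 (1967), pp. 227–233.

[2] K. BALL, E. A. CARLEN, AND E. H. LIEB, *Sharp uniform convexity and smoothness inequalities for trace norms*, Invent. Math., 115 (1994), pp. 463–482.

[3] H. H. BAUSCHKE, Y. LUCET, AND M. TRIENIS, *How to transform one convex function continuously into another*, SIAM Rev., 50 (2008), pp. 115–132.

[4] J. BERGH AND J. LÖFSTRÖM, *Interpolation Spaces: An Introduction*, Springer-Verlag, Berlin, 1976.

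[5] A. P. CALDERÓN, *Intermediate spaces and interpolation, the complex method*, Studia Math., 24 (1964), pp. 113–190.

[6] M. CWIKEL AND S. REISNER, *Interpolation of uniformly convex Banach spaces*, Proc. Amer. Math. Soc., 84 (1982), pp. 555–559.

[7] Z. FANG, T. HU, M. BAO, AND Q. LIU, *A martingale proof of simultaneous convex and smooth renorming*, preprint, arXiv:2611.30792, 2026.

[8] J. FRIEDMAN, J. KAHN, AND E. SZEMERÉDI, *On the second eigenvalue in random regular graphs*, in Proc. 21st ACM Symposium on Theory of Computing, 1989, pp. 587–598.

[9] S. L. HAKIMI, *On the degrees of the vertices of a directed graph*, J. Franklin Inst., 279 (1965), pp. 290–308.

[10] B. KIRCHHEIM AND J. KRISTENSEN, *Differentiability of convex envelopes*, C. R. Acad. Sci. Paris Sér. I Math., 333 (2001), pp. 725–728.

[11] V. KRYŠTOF, *Generalized versions of Ilmanen lemma: Insertion of $C^{1,\omega}$ or $C^{1,\omega}_{\mathrm{loc}}$ functions*, Comment. Math. Univ. Carolin., 59 (2018), pp. 223–231.

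[12] S. KWAPIEŃ, *Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients*, Studia Math., 44 (1972), pp. 583–595.

[13] J. LINDENSTRAUSS AND L. TZAFRIRI, *Classical Banach Spaces II*, Springer-Verlag, Berlin, 1979.

[14] G. PISIER, *Factorization of Linear Operators and Geometry of Banach Spaces*, CBMS Regional Conference Series in Mathematics 60, AMS, Providence, RI, 1986.

[15] Y. RAYNAUD AND P. TRADACETE, *Interpolation of Banach lattices and factorization of $p$-convex and $q$-concave operators*, Integral Equations Operator Theory, 66 (2010), pp. 79–112.

[16] S. REISNER, *Operators which factor through convex Banach lattices*, Canad. J. Math., 32 (1980), pp. 1482–1500.

[17] N. TOMCZAK-JAEGERMANN, *Computing 2-summing norm with few vectors*, Ark. Mat., 17 (1979), pp. 273–277.
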